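# One Extra Sample Makes the Two-Action Hoeffding Inequality Valid under Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Oommen, Granmo and Jiao analyze the Discretized Pursuit Algorithm (DPA) with a "multi-action" Hoeffding inequality, which compares two reward estimates. That inequality assumes fixed sample sizes, whereas a learning automaton chooses its sample sizes from the data. We ask what this choice costs. For binary responses, it costs exactly one sample per action. The inequality can fail when the counts are only known to be at least $n_1$ and $n_2$. It holds, with no extra factor, simultaneously for all counts greater than $n_1$ and $n_2$. For a sum of three estimates, no fixed number of extra samples suffices. The positive result follows from a sharp inequality for Bernoulli trials: for every $n$ and every success probability, the largest upward deviation of the running mean after time $n$ is stochastically dominated by $|Z|/(2\sqrt n)$, with $Z$ standard normal. For any number of actions, this gives an explicit, asymptotically minimal sample size beyond which the best action's estimate leads forever with prescribed probability.

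**Keywords:** *Learning automata, Pursuit algorithms, Hoeffding's inequality, Adaptive sampling, Maximal inequalities.*

## 1 Introduction

A pursuit automaton estimates the reward probability of each action and moves its action probabilities toward the action with the largest estimate. It therefore matters whether the estimates are correctly ordered, and whether they stay so. Martin and Tilak [2] pointed out that the early convergence proofs had confused correct ordering at each late time with correct ordering at all late times.

For the DPA of Oommen and Lanctot [3], Zhang et al. [1] responded by working with the weaker property. Their tool is Hoeffding's inequality for the difference of two sample means [4], from which they derive explicit numbers of samples for each action.

### 1.1 Problem Statement

**The Question:** Does the two-action inequality survive when the two sample sizes depend on the responses? For one action it does, since Hoeffding's bound for $n$ samples also covers all larger sample sizes at once. For two actions the relevant martingale has two time parameters, and the corresponding maximal inequality is false in general [5].

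**Prior Multi-Action Bounds:** A union bound over the two actions loses half of the exponent when the sample sizes are equal. The best bound we know with the full exponent follows from the two-parameter maximal inequality of Manole and Ramdas [6, Proposition 3], and it costs a factor $e$. The mixture martingales of Kaufmann and Koolen [7] cover many actions at all times, with thresholds that contain iterated logarithms.

**Prior One-Action Bounds:** Robbins, Siegmund and Wendel [8] proved that the last time a running mean exceeds its expectation by $h$, suitably scaled, has a $\chi^2_1$ limit as $h\to0$. Pinelis and Yakowitz [9] studied probability bounds for such last crossing times. For a fixed horizon, Hoeffding's bound has been replaced by constant multiples of binomial or normal tails [10, 11]. These multiples are too large to give domination by $|Z|$.

**Contributions of this Paper:** We prove that, for Bernoulli trials, the worst-case limit law of [8] is an upper bound at every finite sample size (Theorem 2). This removes the factor $e$ (Theorem 1) and determines how many samples secure permanent ordering (Theorem 3). We also show that the extra sample and the restriction to two actions are both necessary (Theorem 4).

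## 2 Overview of the Sampling Model and the DPA

We use the following notation:

- $\alpha_1,\dots,\alpha_r$: the actions, with reward probabilities $d_1,\dots,d_r$.
- $m$: the index of the unique optimal action, and $H_j=d_m-d_j$.
- $X_{i,k}$: the indicator that the $k$-th selection of $\alpha_i$ is rewarded. These variables are independent.
- $\bar X_{i,k}$: the mean of $X_{i,1},\dots,X_{i,k}$.
- $v_i(t)$: the number of selections of $\alpha_i$ up to time $t$, so that its estimate is $\hat d_i(t)=\bar X_{i,v_i(t)}$.
- $Z,Z_1,Z_2,\dots$: independent standard normal variables.

A statement about all the $\bar X_{i,k}$ at once applies to every sampling rule, even one that sees future responses.

The DPA with resolution $N$ starts with $p_i=1/r$ and selects $\alpha_i$ with probability $p_i$. It then updates the estimate of the selected action. After a penalty, the $p_i$ are unchanged. After a reward, each action other than the one with the largest estimate loses probability $\min\{p_i,1/(rN)\}$, and that leader receives the total. Ties, and the estimates of untried actions, may be treated arbitrarily.

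## 3 Previous Arguments for the Two-Action Inequality

The inequality that we shall establish is the following.

**Theorem 1** *For all $d_1,d_2\in[0,1]$, integers $n_1,n_2\ge1$ and $\varepsilon>0$,*

$$\Pr\{\exists k>n_1,\ l>n_2:\ \bar X_{1,k}-\bar X_{2,l}\le d_1-d_2-\varepsilon\}\le\exp\left(-\frac{2\varepsilon^2}{n_1^{-1}+n_2^{-1}}\right).\tag{1}$$

*If $n_1=n_2=n$, the right side can be lowered to $1-\operatorname{erf}(\varepsilon\sqrt n)^2$.*

Hoeffding [4] proved the bound in (1) for the single pair $(k,l)=(n_1,n_2)$. There are two earlier routes to random counts.

1. *Conditioning on the counts.* Eq. (11) of [1] applies Hoeffding's bound conditionally on $v_1(t)=n$. This is not valid, because the count carries information about the responses.

   To see this, run the two-action DPA with $N\ge2$ and $0<d_2<d_1<1$. With positive probability, $\alpha_1$ is tried once, penalized, and never tried again. If its first trial is rewarded, it becomes the leader once $\alpha_2$ has been penalized, and so it is almost surely tried again. Hence
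   $$\Pr\{\hat d_1(t)\le\hat d_2(t)\mid v_1(t)=1\}\to1\qquad(t\to\infty),$$
   while the asserted bound tends to $e^{-2(d_1-d_2)^2}<1$.

2. *Two-parameter martingales.* Let $D_{k,l}=(d_1-\bar X_{1,k})+(\bar X_{2,l}-d_2)$. Apply Proposition 3 of [6] with exponent $q>1$ to $e^{\lambda D_{k,l}/q}$, and optimize over $\lambda$. This gives (1) multiplied by $(q/(q-1))^q$, which decreases to $e$ as $q\to\infty$.

We shall instead bound the whole distribution of each action's largest deviation, and then use independence.

## 4 The Half-Normal Bound for a Single Action

In this section $X_1,X_2,\dots$ are independent Bernoulli variables with mean $d$, partial sums $S_k$ and running means $\bar X_k$.

**Theorem 2** *For every $d\in[0,1]$, integer $n\ge1$ and $h>0$,*

$$\Pr\{\exists k>n:\ \bar X_k\ge d+h\}\le\Pr\{|Z|\ge2h\sqrt n\}.\tag{2}$$

*The bound is sharp: as $n\to\infty$ and $d\to1/2$, the variable $2\sqrt n\,\sup_{k>n}(\bar X_k-d)$ converges in distribution to $|Z|$.*

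Equivalently, the last $k$ with $\bar X_k\ge d+h$ is stochastically at most $\lceil Z^2/(4h^2)\rceil$. Replacing $X_k$ by $1-X_k$ gives the same results for downward deviations.

The proof has four steps. First, we bound the probability of no crossing from below by the mass of an interval under a Beta law. Second, we prove a differential inequality for a related integral $F$ that does not depend on $n$. Third, we use it to compare $F$ with a Gaussian coordinate. Finally, we transfer this comparison to all $n$.

We shall repeatedly use Chebyshev's association inequality: two bounded nonincreasing functions of one real random variable have nonnegative covariance.

### 4.1 Reduction to a Beta Integral

Fix $\theta\in(0,1)$, and put $\bar\theta=1-\theta$ and $\Lambda(p)=p^\theta(1-p)^{\bar\theta}$. Then

$$(\ln\Lambda)'(p)=\frac{\theta-p}{p(1-p)}.\tag{3}$$

Thus each $a\in(0,\theta)$ has a unique partner $b\in(\theta,1)$ with $\Lambda(b)=\Lambda(a)$. With $\gamma=\ln\frac{b(1-a)}{a(1-b)}>0$, this relation gives

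$$\ln\frac ba=\bar\theta\gamma,\qquad\ln\frac{1-a}{1-b}=\theta\gamma.\tag{4}$$

**Lemma 1** *There is a probability density on $(0,1)$ of the form*

$$\beta(p)=\frac{\Lambda(p)^{n+1}\psi(p)}{p(1-p)},\qquad\psi\text{ positive, bounded and concave},\tag{5}$$

*such that, whenever $d=a\in(0,\theta)$,*

$$\Pr\{\exists k>n:\ \bar X_k\ge\theta\}\le1-\int_a^b\beta(p)\,dp.$$

**Proof:** We use the classical Wald–Lundberg martingale. By (4), the likelihood ratio of $b$ against $a$ after $k$ trials is $L_k=e^{\gamma(S_k-k\theta)}$. The event in question is that $L_k\ge1$ for some $k\ge n+1$. By Ville's maximal inequality, applied conditionally at time $n+1$, its probability is at most

$$E_a\min\{1,L_{n+1}\}\le{\Pr}_a\{S_{n+1}>j\}+{\Pr}_b\{S_{n+1}\le j\}$$

for any $j$. Take $j=\lfloor(n+1)\theta\rfloor$. The right side equals $1-\int_a^b\beta$, where

$$\beta(p)=\frac{d}{dp}{\Pr}_p\{S_{n+1}>j\}=(n+1)\binom nj p^j(1-p)^{n-j}.$$

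This has the form (5), with $\psi(p)$ proportional to $p^{1-\kappa}(1-p)^\kappa$ and $\kappa=(n+1)\theta-j\in[0,1)$. ∎

### 4.2 The Key Differential Inequality

Throughout Sections 4.2 and 4.3, assume $\theta\ge1/2$. We regard $a=\theta-h$ and its partner $b=\theta+g$ as functions of $h\in(0,\theta)$. Put

$$v=a(1-a),\qquad w=b(1-b),\qquad V=\theta\bar\theta,\qquad\rho=h/g,$$

$$y(h)=\ln\frac{\Lambda(\theta)}{\Lambda(a)},\qquad F(h)=\int_a^b\frac{\Lambda(p)}{p(1-p)}\,dp.$$

Since $\theta\ge1/2$, the value of $p(1-p)$ at $\theta+s$ is at most its value at $\theta-s$. By (3), $\ln\Lambda$ falls at least as fast to the right of $\theta$ as to the left. Hence $g\le h$, that is, $\rho\ge1$. Also $\rho\to1$ as $h\to0$, because the maximum of $\Lambda$ is nondegenerate. Differentiation in $h$ gives

$$y'=\frac hv,\qquad g'=\frac{\rho w}{v},\qquad F'=\frac{\Lambda(a)(1+\rho)}{v}.\tag{6}$$

**Lemma 2** *At every $h$ for which $F\le hF'$, we have $(FF'/y')'\le0$.*

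**Proof:** We first bound $F$ from below. By (3) and $\Lambda(a)=\Lambda(b)$,

$$\int_a^b(\theta-p)\frac{\Lambda(p)}{p(1-p)}\,dp=0.$$

Since $1-p=\bar\theta+(\theta-p)$, it follows that

$$\bar\theta F=\int_a^b\frac{\Lambda(p)}p\,dp=\frac{\Lambda(a)}a\int_a^be^{-\bar\theta(\ell(p)-\ell(a))}\,dp,\qquad\ell(p)=\ln\frac p{1-p}.$$

By (4),

$$\int_a^b(\ell(p)-\ell(a))\,dp=b\ln\frac ba+(1-b)\ln\frac{1-b}{1-a}=\gamma g.$$

Jensen's inequality, followed by the weighted arithmetic–geometric mean inequality, now yields

$$\bar\theta F\ge\frac{(h+g)\Lambda(a)}{a^{h/(h+g)}\,b^{g/(h+g)}}\ge\frac{(h+g)\Lambda(a)}{a+g}.$$

Together with (6), this gives

$$hv\,\frac{F'}F\le\bar\theta(a\rho+h)=V\rho-\bar\theta h(\rho-1).\tag{7}$$

Next, $F'/y'=\Lambda(a)(1/h+1/g)$. Using (6) and the identities

$$v=V+(\theta-\bar\theta)h-h^2,\qquad w=V-(\theta-\bar\theta)g-g^2,$$

we obtain

$$hv\left(\ln\frac{F'}{y'}\right)'=-h^2-\frac{v+\rho^3w}{1+\rho}=-V(\rho^2-\rho+1)+(\theta-\bar\theta)h(\rho-1).\tag{8}$$

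Adding (7) and (8),

$$hv\left(\ln\frac{FF'}{y'}\right)'\le-(\rho-1)\left[V(\rho-1)-(\theta-2\bar\theta)h\right].\tag{9}$$

Since $\rho\ge1$, it remains to show that the bracket is nonnegative. We have two lower bounds for $\bar\theta(\rho-1)$.

1. The hypothesis $F\le hF'$ and (7) give $a(\bar\theta+h)=v\le\bar\theta(a\rho+h)$. Hence $\bar\theta(\rho-1)\ge h(1-\bar\theta/a)$.
2. Since $g<\bar\theta$, we have $\bar\theta\rho>h$. Hence $\bar\theta(\rho-1)>h(1-\bar\theta/h)$.

As $a+h=\theta$, one of $a$ and $h$ is at least $\theta/2$. Therefore $\bar\theta(\rho-1)\ge h(1-2\bar\theta/\theta)$. Multiplying by $\theta$ shows that the bracket in (9) is nonnegative. ∎

### 4.3 A Gaussian Coordinate

Let $v_*(h)=1/4$ when $\theta-h\ge1/2$, and $v_*(h)=v(h)$ otherwise. Define $\zeta>0$ by

$$\zeta(h)^2=\int_0^h\frac{s}{v_*(s)}\,ds.$$

Then $\zeta$ maps $(0,\theta)$ increasingly onto $(0,\infty)$. The function $v_*$ is continuous and nonincreasing, and $v\le v_*\le1/4$. Consequently,

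$$\zeta\ge\sqrt2\,h,\qquad\zeta\le h\zeta',\qquad y-\zeta^2\text{ is nondecreasing}.\tag{10}$$

The middle inequality is $\zeta^2\le h^2/(2v_*)=h\zeta\zeta'$. Moreover, $v_*/v$ is nonincreasing: it decreases until $a=1/2$ and equals $1$ afterwards.

**Lemma 3** *The ratio $F/\zeta$ is nonincreasing on $(0,\theta)$.*

**Proof:** Put

$$R=\frac{F^2}{\zeta^2},\qquad U=\frac{FF'}{\zeta\zeta'}=2\,\frac{FF'}{y'}\cdot\frac{v_*}v,$$

so that $R'=2(\zeta'/\zeta)(U-R)$. As $h\to0$, we have $F'\to2\Lambda(\theta)/V$ and $\zeta'\to\sqrt2$. Thus $U$ and $R$ have the same finite limit at $0$.

Suppose that $U>R$ somewhere, and take a maximal open interval on which this holds. At its left endpoint, $U-R$ tends to $0$. On the interval, $R$ is increasing and $F'/F>\zeta'/\zeta\ge1/h$. By Lemma 2 and the monotonicity of $v_*/v$, the function $U$ is nonincreasing there. So $U-R$ decreases from $0$ and cannot be positive, a contradiction. ∎

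### 4.4 Completion of the Proof

**Lemma 4** *For every $\theta\in(0,1)$, every density of the form (5) and every $a\in(0,\theta)$,*

$$\int_a^b\beta(p)\,dp\ge\Pr\{|Z|\le2\sqrt n\,\max(\theta-a,\ b-\theta)\}.$$

**Proof:** The statement is invariant under the reflection $p\mapsto1-p$. We may therefore assume $\theta\ge1/2$, so that the maximum equals $h$.

The function $G(h)=\int_a^b\beta$ is a distribution function on $(0,\theta)$. By (5) and (6),

$$G'=\Lambda(\theta)^n\left[e^{-n(y-\zeta^2)}\,\frac{g\psi(a)+h\psi(b)}{g+h}\right]e^{-n\zeta^2}F'.$$

The fraction is the height at $\theta$ of the chord of $\psi$ over $[a,b]$. By concavity, it does not increase as the interval widens. With (10), the whole bracket is nonincreasing in $h$. Chebyshev's inequality thus gives

$$G(h)\ge\nu((0,h]),$$

where $\nu$ is the probability measure proportional to $e^{-n\zeta^2}dF$.

By Lemma 3, $F(\zeta^{-1}(s))=s\varphi(s)$ with $\varphi$ bounded and nonincreasing. Put $z=\zeta(h)$. Writing $e^{-n\zeta^2}=\int_\zeta^\infty2ns\,e^{-ns^2}ds$ and applying Fubini's theorem,

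$$\nu((0,h])=\frac{\int_0^\infty\min(s,z)\,\varphi(\min(s,z))\,s\,e^{-ns^2}ds}{\int_0^\infty\varphi(s)\,s^2e^{-ns^2}ds}\ge\frac{\int_0^\infty\min(1,z/s)\,\varphi(s)\,s^2e^{-ns^2}ds}{\int_0^\infty\varphi(s)\,s^2e^{-ns^2}ds}.$$

Both $\min(1,z/s)$ and $\varphi(s)$ are nonincreasing. By Chebyshev's inequality, the last ratio is at least its value for $\varphi\equiv1$. Integration by parts identifies that value as

$$\frac{\int_0^ze^{-ns^2}ds}{\int_0^\infty e^{-ns^2}ds}=\Pr\{|Z|\le z\sqrt{2n}\}.$$

Since $z\ge\sqrt2\,h$, the lemma follows. ∎

**Proof of Theorem 2:** If $0<d<d+h<1$, apply Lemmas 1 and 4 with $a=d$ and $\theta=d+h$. If $d=0$ or $d+h>1$, the event has probability zero. If $d+h=1$, apply the result to smaller values of $h$ and pass to the limit.

For sharpness, let $W$ be a standard Brownian motion. For fixed $T>1$, Donsker's theorem gives, as $n\to\infty$ and $d\to1/2$,

$$\max_{n<k\le Tn}2\sqrt n\,(\bar X_k-d)\ \Rightarrow\ \max_{1\le s\le T}\frac{W(s)}s.\tag{11}$$

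As $T\to\infty$, the right side increases to $\sup_{s\ge1}W(s)/s$. By time inversion and the reflection principle, this has the law of $|Z|$. The resulting lower bound matches (2). ∎

## 5 Consequences for Several Actions

Given thresholds $n_i\ge1$ and a choice of sign for each action, let

$$M_i=\sup_{k>n_i}\ \pm(\bar X_{i,k}-d_i).$$

These variables are independent. By Theorem 2, they can be coupled with $Z_1,\dots,Z_r$ so that

$$M_i\le\frac{|Z_i|}{2\sqrt{n_i}}\quad\text{for all }i.\tag{12}$$

### 5.1 The Two-Action Inequality

**Proof of Theorem 1:** Choose the minus sign for $\alpha_1$ and the plus sign for $\alpha_2$. On the event in (1), the Cauchy–Schwarz inequality and (12) give

$$\varepsilon\le M_1+M_2\le\tfrac12\sqrt{n_1^{-1}+n_2^{-1}}\,\sqrt{Z_1^2+Z_2^2}.$$

Since $\Pr\{Z_1^2+Z_2^2\ge x\}=e^{-x/2}$, we obtain (1).

For equal thresholds, use $|Z_1|+|Z_2|=\max(|Z_1+Z_2|,|Z_1-Z_2|)$. The variables $Z_1\pm Z_2$ are independent, so

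$$\Pr\{|Z_1|+|Z_2|<2\varepsilon\sqrt n\}=\operatorname{erf}(\varepsilon\sqrt n)^2.\qquad∎$$

### 5.2 Permanent Ordering of the Estimates

Define

$$\mathcal O=\{\bar X_{m,k}>\bar X_{j,l}\ \text{ for all }j\ne m,\ k>n_m,\ l>n_j\}.$$

On $\mathcal O$, under any sampling rule, $\hat d_m(t)$ is the unique largest estimate at every time at which all the counts exceed their thresholds.

For $\delta\in(0,1)$, let $n^*(H,\delta)$ be the least common threshold for which $\Pr(\mathcal O)\ge1-\delta$ in all $r$-action environments with $\min_{j\ne m}H_j\ge H$. Let $z_{r,\delta}$ be the $(1-\delta)$-quantile of $|Z_1|+\max_{2\le j\le r}|Z_j|$.

**Theorem 3** *For all thresholds $n_i\ge1$,*

$$\Pr(\mathcal O)\ge Q:=\Pr\left\{\frac{|Z_m|}{2\sqrt{n_m}}+\frac{|Z_j|}{2\sqrt{n_j}}<H_j\ \ \forall j\ne m\right\}\ge\prod_{j\ne m}\left(1-e^{-2H_j^2/(n_m^{-1}+n_j^{-1})}\right).\tag{13}$$

*Moreover,*

$$n^*(H,\delta)\le\left\lceil\frac{z_{r,\delta}^2}{4H^2}\right\rceil\ \text{ for all }H\in(0,1],\qquad\lim_{H\to0}H^2n^*(H,\delta)=\frac{z_{r,\delta}^2}4.$$

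**Proof:** Choose the minus sign for $\alpha_m$ and the plus sign for the other actions. Then

$$\{M_m+M_j<H_j\ \forall j\ne m\}\subseteq\mathcal O\subseteq\{M_m+M_j\le H_j\ \forall j\ne m\}.$$

The first inclusion and (12) give $\Pr(\mathcal O)\ge Q$, and hence the upper bound on $n^*$.

Given $|Z_m|$, the events defining $Q$ are independent, and their probabilities are nonincreasing in $|Z_m|$. By repeated use of Chebyshev's inequality, $Q$ is at least the product of their unconditional probabilities. Each factor is bounded as in Section 5.1.

Finally, fix $0<z<z_{r,\delta}$. Take $d_m=1/2$, all other $d_j=1/2-H$, and all thresholds equal to $n=\lceil z^2/(4H^2)\rceil$. By the second inclusion and the sharpness in Theorem 2,

$$\limsup_{H\to0}\Pr(\mathcal O)\le\Pr\{|Z_1|+\max_{j\ge2}|Z_j|\le z\}<1-\delta.$$

Since $\Pr(\mathcal O)$ is nondecreasing in the threshold, $n^*>n$ for small $H$. Letting $z\uparrow z_{r,\delta}$ completes the proof. ∎

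**Remark:** With $\delta^\star=1-(1-\delta)^{1/(r-1)}$, the closing remark of Section 4 of [1] asks for *more than* $n_j=\lceil-\ln\delta^\star/H_j^2\rceil$ selections of each inferior action, and more than $n_m=\max_{j\ne m}n_j$ selections of the best one. For these thresholds, (13) gives $\Pr(\mathcal O)\ge1-\delta$. Those figures are therefore correct despite the conditioning error. They even secure the permanent ordering that [1] set out to avoid.

They can also be improved. For two actions and $\delta=0.05$, the optimal coefficient of $H^{-2}$ is about $2.50$. The coefficient in [1] is about $3.00$, and the bound with the factor $e$ gives about $4.00$. For fixed $\delta$ and $r\to\infty$, the optimal coefficient is asymptotic to $\frac12\ln r$, half that of [1].

### 5.3 Application to the DPA

**Corollary 1** *Suppose that the DPA's estimates are initialized with $n_i+1$ selections of each $\alpha_i$. For every fixed resolution $N\ge1$, with probability at least $Q$, the probability $p_m$ never decreases, reaches $1$ at the $N$-th subsequent reward, and stays there.*

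**Proof:** On $\mathcal O$, the leader is always $\alpha_m$. Each reward lowers every other $p_j$ by $1/(rN)$, from $1/r$ down to $0$. On this event the conditional probability of a reward is always at least $d_m/r>0$. By the conditional Borel–Cantelli lemma, infinitely many rewards occur almost surely on $\mathcal O$. ∎

## 6 The Difference between Two Actions and Three

We now show that the hypotheses of Theorem 1 are necessary, even for rules that use only past responses.

**Theorem 4** *(a) Inequality (1) is false if $k>n_1,\ l>n_2$ is replaced by $k\ge n_1,\ l\ge n_2$.*

*(b) Fix an integer $c\ge0$, and let $d_1=d_2=d_3=1/2$ and $\varepsilon=1/(8\sqrt n)$. For all large $n$, there is a rule that stops almost surely with counts $k_1,k_2,k_3>n+c$ and satisfies*

$$\Pr\Big\{\sum_{i=1}^3(\bar X_{i,k_i}-d_i)\ge\varepsilon\Big\}>e^{-2n\varepsilon^2/3}.$$

*The right side is Hoeffding's bound for three samples of size $n$.*

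**Proof:** Both parts use the fact that a centered Bernoulli walk is almost surely nonnegative infinitely often. Thus any action can be sampled until its deviation, in a prescribed direction, is nonnegative.

(a) Take $n_1=n_2=1$, $d_1=0.1$, $d_2=0.9$ and $\varepsilon=0.1$. If $X_{1,1}=0$ or $X_{2,1}=1$, that action already contributes a deviation of $0.1$. We then sample the other until its contribution is nonnegative. This case has probability $0.99$.

In the remaining case, sample both actions $19$ more times. With probability $0.9^{38}>0.018$, we obtain $\bar X_{1,20}=0.05$ and $\bar X_{2,20}=0.95$, and the event occurs again. Its total probability exceeds $0.99018$, whereas the bound is $e^{-0.01}<0.9901$.

(b) Sample each action up to $Tn$ times, stopping it as soon as its count exceeds $n+c$ and its deviation is at least $\varepsilon$. If some action is stopped in this way, continue the others until their deviations are nonnegative.

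The fixed shift $c$ does not affect (11), and $\Pr\{|Z|\le1/4\}<0.2$. So for a large integer $T$ and all large $n$, each action is stopped in this way with probability above $0.8$. The rule succeeds with probability above $1-0.2^3=0.992$, whereas $e^{-2n\varepsilon^2/3}=e^{-1/96}<0.99$. ∎

A prefactor is therefore unavoidable for three actions. Our last result determines its exponential growth rate in $r$, and also covers non-binary responses.

**Theorem 5** *Suppose that the responses of each action are i.i.d. in $[0,1]$ with mean $d_i$, independently across actions. Then, for $\varepsilon>0$,*

$$\Pr\Big\{\sum_{i=1}^rM_i\ge\varepsilon\Big\}\le2^{r-1}\exp\left(-\frac{2\varepsilon^2}{\sum_in_i^{-1}}\right).$$

*The factor $2^{r-1}$ cannot be replaced by $Cq^r$ with $q<2$, even for binary responses.*

**Proof:** We use the standard device of rounding each response $X$, independently, to $1$ with probability $X$ and to $0$ otherwise. Let $M_i^\circ$ be the supremum for the rounded sequence. Each original running mean is the conditional expectation of the rounded one, so $M_i\le E[M_i^\circ\mid X_{i,1},X_{i,2},\dots]$. For $\lambda>0$, Jensen's inequality and Theorem 2 give

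$$Ee^{\lambda M_i}\le Ee^{\lambda|Z|/(2\sqrt{n_i})}\le2e^{\lambda^2/(8n_i)}.$$

Running means form a reverse martingale. Doob's inequality and Hoeffding's lemma therefore give $\Pr\{M_r\ge x\}\le e^{-\lambda x+\lambda^2/(8n_r)}$ for all real $x$. Apply this conditionally with $x=\varepsilon-\sum_{i<r}M_i$, take expectations, and choose $\lambda=4\varepsilon/\sum_in_i^{-1}$.

For the last claim, the sharpness in Theorem 2 shows that any valid factor $C_r$ satisfies

$$C_r\ge e^{rx^2/2}\Pr\Big\{\sum_i|Z_i|\ge rx\Big\}\qquad(x>0).$$

We have $Ee^{\lambda|Z|}=2\Phi(\lambda)e^{\lambda^2/2}$, where $\Phi$ is the normal distribution function. For $x>E|Z|$, Cramér's theorem yields

$$\liminf_{r\to\infty}\frac{\ln C_r}r\ge\inf_{\lambda\ge0}\left\{\frac{(\lambda-x)^2}2+\ln\big(2\Phi(\lambda)\big)\right\}.$$

The right side tends to $\ln2$ as $x\to\infty$. ∎

## 7 Conclusions

For binary responses, one extra sample per action makes the two-action Hoeffding inequality valid under every sampling rule. After that sample, each action's largest deviation is dominated by a half-normal variable, and the $\chi^2_2$ tail is exactly Hoeffding's exponential. The same domination gives the asymptotically minimal sample size for permanent ordering of any number of estimates.

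Three questions remain open. We do not know whether Theorem 2 holds for all i.i.d. responses in $[0,1]$; for these, we have only lowered the two-action factor from $e$ to $2$. Our counterexample does not decide whether the extra sample is needed in the special case $\varepsilon=d_1-d_2$. Finally, the optimality in Theorem 3 concerns guarantees that cover all counts simultaneously, and the optimal constant for rules that use only past responses may be smaller.
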